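\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{crl}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}

\newcommand{\vs}{\par\vspace{0.15in}\noindent}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\Aff}{\mathrm{Aff}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\diam}{diam}

\title{$O(\sqrt{\log N})$-Approximation of Two-variable $p$-adic Linear Regression and Classification of Approximability}
\author{Claude}
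\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
G.\ D.\ Baker and T.\ Mihara proved by a forcing method that $p$-adic linear regression is NP-hard, using only samples with at most two non-zero features. We show that regression with $N$ such samples and arbitrary rational data has a randomised polynomial time $O(\sqrt{\log N})$-approximation. We then classify the approximability of $p$-adic linear regression for every finite set of sample patterns. The problem is exactly solvable, or approximable within a constant but not within every constant greater than $1$, or approximable within $O(\sqrt{\log N})$ but within no constant, or as hard as the unrestricted problem. The lower bound in the third case assumes the Unique Games Conjecture. The second and third cases are separated by the discreteness of a subgroup of the affine group of $\Qp$.
\end{abstract}

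\tableofcontents

\section{Introduction}
\label{Introduction}

Fix a prime number $p$. Given a matrix $A$ with rows $A_0,\ldots,A_{N-1}$ and a vector $\vec{y}$, the $p$-adic linear regression asks for an $\vec{x}$ minimising $\sum_e |A_e \vec{x} - y_e|$, where $|\cdot|$ is the $p$-adic absolute value. Its real counterpart is a linear programme. The $p$-adic problem has no such convexity, and it is a basic question of $p$-adic machine learning which data can be fitted efficiently, and how well.

\vs
G.\ D.\ Baker, S.\ McCallum, and D.\ Pattinson showed in \cite{BMP25} that an optimal hyperplane passes through many sample points. A.\ F.\ T.\ Martins solved the variant with the $\ell^{\infty}$-norm in \cite{Mar25}. This gives an approximation of the sum within the factor $N$, which is the only worst-case guarantee in unbounded dimension that we know in the literature. Probabilistic and descent methods were proposed in \cite{Mih26-1} and \cite{SKH+26}. On the negative side, Baker proved the NP-hardness for $p = 2$ in \cite{Bak26}. T.\ Mihara abstracted Baker's forcing method in \cite{Mih26-2}, and obtained the NP-hardness for every $p$, and also for $p$-adic smooth neural network.

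\vs
These reductions use only the three patterns $x$, $x - 1$, and $x + y - 1$ of residuals. They leave open how well such instances can be approximated, and which patterns are responsible for which degree of hardness.

\vs
Our first result (Theorem \ref{approximation}) is a randomised polynomial time $O(\sqrt{\log N})$-approximation for all instances in which each row of $A$ has at most two non-zero entries. The entries and the outputs are arbitrary rational numbers. The ratio has the same order as that of A.\ Agarwal, M.\ Charikar, K.\ Makarychev, and Y.\ Makarychev in \cite{ACMM05} for two-variable equations modulo $2$, where there is only one digit to be chosen.

\vs
Our second result (Theorem \ref{classification}) classifies all finite sets $\Gamma$ of rational patterns. Three explicit families are solvable exactly. Every other $\Gamma$ is NP-hard to approximate within some constant, and falls under one line of the following table. Here $G_{\Gamma}$ is the group of affine maps generated by the two-variable patterns.
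\begin{center}
\small
\begin{tabular}{l|l|l}
patterns & algorithm & hard to approximate within \\ \hline
arity $\leq 2$, $G_{\Gamma}$ discrete & $O(1)$ & some constant \\
arity $\leq 2$, $G_{\Gamma}$ not discrete & $O(\sqrt{\log N})$ & every constant \\
some arity $\geq 3$ & as for the unrestricted problem & every power of $\log N$
\end{tabular}
\end{center}
The lower bound in the second line assumes the Unique Games Conjecture, and the other two are NP-hardness statements. We do not determine the exact order of the ratio in the second line. The classification depends on $p$. For example, $\{x - 1, x - 2y\}$ belongs to the first line if $p = 2$, and to the second line for every odd $p$.

\vs
The model for the classification is the theorem of S.\ Khanna, M.\ Sudan, L.\ Trevisan, and D.\ P.\ Williamson on Boolean constraints in \cite{KSTW01}. See \cite{TZ16} and \cite{DKM18} for larger finite domains, \cite{FB25} for $p$-adic feasibility problems, and \cite{DJO+23} for the parameterised complexity of two-variable equations over rings. The closest algorithms are those for unique games by A.\ Gupta and K.\ Talwar in \cite{GT06} and by E.\ Chlamtac, K.\ Makarychev, and Y.\ Makarychev in \cite{CMM06}, and that for labelling in a tree metric by J.\ Kleinberg and \'E.\ Tardos in \cite{KT02}. We use the orthogonal separators of \cite{CMM06}, and we round from the root of a tree to its leaves as in \cite{KT02}.

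\vs
Three obstacles prevent a direct application of these algorithms. First, a rounding which distorts probabilities by a constant factor at each digit distorts them by a power of $N$ after $\log N$ digits. We therefore make the choice of a digit exactly unbiased. Second, a residual such as $x - py$ ties together digits in different positions, and the shifts need not cancel along cycles. We align the digits by the dispersion of the fractional solution, and show that misaligned rows pay for themselves. Third, polynomially many digits of a variable may be relevant, so that there are exponentially many labels. We show that after the first $O(\log N)$ digits the problem is invariant under translation, and can then be solved greedily. The lower bounds adapt known reductions, which are credited where they are used.

\vs
The paper is arranged as follows. In \S \ref{Convention}, we fix notation. In \S \ref{Regression}, we recall two basic properties of $p$-adic linear regression and define templates. In \S \ref{Rounding Method}, we develop the rounding method. In \S \ref{Approximation}, we derive the approximation algorithm. In \S \ref{Classification}, we prove the classification and apply it to smooth neural network.

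\section{Convention}
\label{Convention}

The prime $p$ is fixed, and implied constants may depend on it, and on the template under discussion. We write $|\cdot|$ for the $p$-adic absolute value with $|p| = p^{-1}$, $\abs$ for the real absolute value, and $\|\cdot\|$ and $\langle \cdot,\cdot \rangle$ for the Euclidean norm and inner product. We put $\N_{<n} := \{0,\ldots,n-1\}$. The symbol $[\mathcal{P}]$ is $1$ if a statement $\mathcal{P}$ holds and $0$ otherwise.

\vs
A {\it ball} of radius $p^{-k}$ is a coset of $p^k \Zp$ in $\Qp$. Its {\it children} are the $p$ balls of radius $p^{-k-1}$ contained in it. For $z \in \Qp$, we denote by $\tau_k(z) \in \Q$ the sum of the terms of order less than $k$ in the $p$-adic expansion of $z$. Thus $\tau_k(z) \equiv z \pmod{p^k}$, and two values of $\tau_k$ which are congruent modulo $p^k$ are equal.

\vs
Inputs and outputs of algorithms are rational numbers written in binary. An {\it $\alpha$-approximation} is a polynomial time algorithm returning a solution whose cost is at most $\alpha$ times the minimum. A randomised one has to do so with probability at least $1/2$. As is customary, we describe algorithms as if semidefinite programmes were solved exactly and uniform real numbers were sampled exactly. The exponentially small errors are absorbed by the additive term $\zeta$ in Theorem \ref{rounding}.

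\section{$p$-adic Linear Regression}
\label{Regression}

An {\it instance} consists of an $N \times n$ rational matrix $A$ and a $\vec{y} \in \Q^N$. We call the affine functions $r_e(\vec{x}) := A_e \vec{x} - y_e$ its {\it rows}, and identify the instance with the function
\[
\ell \colon \Qp^n \to \mathbb{R}_{\geq 0}, \qquad \vec{x} \mapsto \sum_{e=0}^{N-1} |r_e(\vec{x})|.
\]
Its infimum is denoted by $\opt(\ell)$. The first lemma is a form of the result of \cite{BMP25}.

\begin{lmm}
\label{basic}
The infimum $\opt(\ell)$ is attained at a rational point $\vec{x}$ such that the vectors $A_e$ with $r_e(\vec{x}) = 0$ span the row space of $A$. Every other common zero of these rows is also optimal.
\end{lmm}

\begin{proof}
Suppose that the rows vanishing at $\vec{x} \in \Qp^n$ do not span. Take a $\vec{d}$ annihilated by their linear parts with $A \vec{d} \neq 0$. For each $e$ with $A_e \vec{d} \neq 0$, write $r_e(\vec{x} + \lambda \vec{d}) = (A_e \vec{d})(\lambda - \lambda_e)$. Let $\lambda$ be one of the $\lambda_e$ with the least absolute value. Then $|\lambda - \lambda_e| \leq |\lambda_e|$ for all such $e$. Hence the move to $\vec{x} + \lambda \vec{d}$ does not increase $\ell$, and it increases the rank of the vanishing rows. Once the vanishing rows span, they determine the values of all rows. There are finitely many sets of rows, and a consistent rational system has a rational solution.
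\end{proof}

We say that $\ell$ is {\it normalised} if the following hold:
\begin{itemize}
\item[(1)] Some $n$ rows of $A$ form an invertible matrix $A_I$ such that $A A_I^{-1}$ has entries in $\Zp$.
\item[(2)] We have $\vec{y} \in \Zp^N$ and $(pN)^{-1} < \opt(\ell) \leq \ell(\vec{0}) \leq 1$.
\end{itemize}
For a normalised instance, $L$ denotes the least integer with $p^L \geq pN^2$. Then
\begin{equation}
\label{precision}
N p^{-L} < \opt(\ell), \qquad p^L < p^2 N^2.
\end{equation}
The second lemma amounts to solving the regression for the $\ell^{\infty}$-norm (cf.\ \cite{Mar25}).

\begin{lmm}
\label{normalisation}
In polynomial time, one can either find a zero of $\ell$, or make $\ell$ normalised and find $A_I$. The normalisation only sets some variables to $0$, translates the others, and multiplies $\vec{y}$ by a power of $p$. In particular, it preserves approximation ratios and adds no non-zero entry to $A$.
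\end{lmm}

\begin{proof}
Delete columns until they form a basis of the column space. On a copy of $A$, treat the columns in turn: divide the column by one of its entries of the greatest absolute value, and clear the other entries in the row of this pivot by column operations. Treated columns stay integral, and the pivot rows finally form an identity matrix. This gives (1).

Let $\vec{x}_0$ be the common zero of the pivot rows. For every $\vec{x}$, the vector of residuals satisfies $r(\vec{x}_0) = r(\vec{x}) - A A_I^{-1} r_I(\vec{x})$. Hence $\max_e |r_e(\vec{x}_0)| \leq \opt(\ell)$. If $\ell(\vec{x}_0) \neq 0$, translate $\vec{x}_0$ to $\vec{0}$ and scale $\vec{y}$ so that $(pN)^{-1} < \max_e |y_e| \leq N^{-1}$.
\end{proof}

\begin{dfn}
A {\it pattern of arity $k \geq 1$} is an affine form $a_0 x_0 + \cdots + a_{k-1} x_{k-1} - b$ with $a_i \in \Q^{\times}$ and $b \in \Q$. A {\it template} is a finite set $\Gamma$ of patterns. We denote by $\LR(\Gamma)$ the regression restricted to instances whose rows are obtained by substituting variables into members of $\Gamma$. Repetition of variables and of rows is allowed.
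\end{dfn}

The zero set of a pattern of arity $2$ is the graph $x = g(y)$ of an invertible rational affine map $g$. We denote by $G_{\Gamma}$ the group generated by these maps for all members of $\Gamma$ of arity $2$. It is a subgroup of the affine group $\Aff(\Qp)$, which carries the topology of $\Qp^{\times} \times \Qp$.

\begin{exm}
\label{examples}
For the template $\{x, x - 1, x + y - 1\}$ of \cite{Bak26} and \cite{Mih26-2}, the group $G_{\Gamma}$ has order $2$. For $\{x + y, x + y - 1\}$, it contains the translations by $p^j$ for all $j \in \N$, and hence is not discrete. For $\{x - 1, x - hy\}$ with $h \in \Q \setminus \{0,1,-1\}$, it is $h^{\Z}$, which is discrete if and only if $|h| \neq 1$.
\end{exm}

\section{Rounding Method}
\label{Rounding Method}

For balls $P$ and $Q$, put $\delta(P,Q) := 0$ if $P = Q$, and $\delta(P,Q) := \diam(P \cup Q)$ otherwise. In the latter case, $\delta(P,Q)$ is the maximum of the two radii and $|z - z'|$, for any $z \in P$ and $z' \in Q$. If moreover the radii agree, it equals $|z - z'|$.

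\vs
Let $K \geq 1$, and let $\cB$ be the set of the $p^K$ balls of radius $p^{-K}$ in $\Zp$. A {\it ball problem of depth $K$} in $n$ variables consists of a list of tuples $e = (u,v,a,b,c)$ with distinct $u,v \in \N_{<n}$, $a,b \in \Q^{\times}$, and $c \in \Q$, and of a function $f_v \colon \cB \to \Q_{\geq 0}$ for each $v \in \N_{<n}$. For $\vec{s} \in \cB^n$, we put
\[
\Delta(\vec{s}) := \sum_{(u,v,a,b,c)} \delta(a s_u, b s_v + c), \qquad F(\vec{s}) := \sum_{v=0}^{n-1} f_v(s_v).
\]
Let $W \geq 1$ be an upper bound of all $|a|$, $|b|$, $|c|$, and all values of the $f_v$.

\begin{thm}
\label{rounding}
There are a number $\beta = O(\sqrt{\log (n p^K)})$ with $\beta \geq 1$ and a randomised algorithm with the following property. Given a ball problem and a $\zeta \in (0,1)$, it runs in expected time polynomial in the input length, $p^K$, $W$, and $\zeta^{-1}$, and returns an $\vec{s} \in \cB^n$ such that
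\[
\Ex(\Delta(\vec{s}) + F(\vec{s})) \leq \beta \Delta(\vec{s}^{\,*}) + F(\vec{s}^{\,*}) + \zeta
\]
for every $\vec{s}^{\,*} \in \cB^n$.
\end{thm}

It will be essential that $F$ is not multiplied by $\beta$. The proof rests on a known tool and one lemma. Call a finite set $X$ of Euclidean vectors of norm at most $1$ an {\it $\ell_2^2$-set} if $0 \in X$ and $\|\xi - \xi''\|^2 \leq \|\xi - \xi'\|^2 + \|\xi' - \xi''\|^2$ for all $\xi,\xi',\xi'' \in X$. The orthogonal separator theorem of \cite{CMM06}, in the form stated in \cite{BFK+14} \S 2 and with the orthogonality parameter $2p$, says the following. For an $\ell_2^2$-set $X$, there are an explicit $\alpha \geq (\# X)^{-O(1)}$, a $D = O(\sqrt{\log \# X})$, and a random subset $S \subset X$ which can be sampled in polynomial time, such that:
\begin{itemize}
\item[(S1)] $\Pr(\xi \in S) = \alpha \|\xi\|^2$ for all $\xi \in X$.
\item[(S2)] $\Pr(\xi \in S \text{ and } \xi' \in S) \leq \alpha \|\xi\|^2/(2p)$ for all orthogonal $\xi,\xi' \in X$.
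\item[(S3)] $\Pr([\xi \in S] \neq [\xi' \in S]) \leq \alpha D \|\xi - \xi'\|^2$ for all $\xi,\xi' \in X$.
\end{itemize}
A {\it node} in $X$ is a tuple $\nu = (\nu_i)_{i=0}^{p-1}$ of pairwise orthogonal non-zero vectors of $X$. Its {\it mass} is $m(\nu) := \sum_i \|\nu_i\|^2$.

\begin{lmm}
\label{selection}
Let $\cN$ be a finite family of nodes in an $\ell_2^2$-set $X$, and put $\gamma := 32D + 1$. In expected time polynomial in the input length and $\max_{\nu,i} \|\nu_i\|^{-2}$, one can sample a map $\sigma \colon \cN \to \N_{<p}$ with the following properties:
\begin{itemize}
\item[(1)] $\Pr(\sigma(\nu) = i) = \|\nu_i\|^2/m(\nu)$ for all $\nu \in \cN$ and $i \in \N_{<p}$.
\item[(2)] For all $\nu,\nu' \in \cN$ and every permutation $\pi$ of $\N_{<p}$,
\[
\Pr(\sigma(\nu') \neq \pi(\sigma(\nu))) \leq \frac{\gamma}{m(\nu)} \sum_{i=0}^{p-1} \|\nu_i - \nu'_{\pi(i)}\|^2.
\]
\end{itemize}
\end{lmm}

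\begin{proof}
Say that $S$ {\it selects} $(\nu,i)$ if $\nu_i$ is the only entry of $\nu$ in $S$. By (S1) and (S2), this has probability at least $\alpha \|\nu_i\|^2/2$. Draw independent copies $S_0,\ldots,S_{T-1}$, and let $J(\nu,i)$ be the set of $t$ such that $S_t$ selects $(\nu,i)$. By the Chernoff bound, for a polynomially large $T$, the inequalities
\[
\# J(\nu,i)/T \geq \alpha \|\nu_i\|^2/4
\]
hold simultaneously with probability at least $1/2$. Repeat the whole draw until they do.

Let $\lambda$ be the uniform probability measure on $\N_{<T} \times [0,1]$. Put $\Omega(\nu,i) := J(\nu,i) \times [0,h(\nu,i)]$, where $h(\nu,i) \leq 1$ is chosen so that
\[
\lambda(\Omega(\nu,i)) = \alpha \|\nu_i\|^2/4.
\]
For a fixed $\nu$, these sets are disjoint. Draw one sequence of independent points with law $\lambda$. For each $\nu$, take the first point lying in $\bigcup_i \Omega(\nu,i)$, and let $\sigma(\nu)$ be the index of the set containing it. Then (1) holds.

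The construction does not depend on the order of the entries of a node. Hence it suffices to prove (2) when $\pi$ is the identity. Put $\varepsilon := \sum_i \|\nu_i - \nu'_i\|^2$. For $\Omega = J \times [0,h]$ and $\Omega' = J' \times [0,h']$ with $h \leq h' \leq 1$, the symmetric difference satisfies
\[
\lambda(\Omega \triangle \Omega') = 2 \lambda(\Omega \setminus \Omega') + \lambda(\Omega') - \lambda(\Omega) \leq 2 \#(J \triangle J')/T + \abs(\lambda(\Omega') - \lambda(\Omega)).
\]
An index $t$ lies in at most two of the sets $J(\nu,i) \triangle J(\nu',i)$, and lies in none of them unless $S_t$ separates $\nu_i$ from $\nu'_i$ for some $i$. We conditioned on an event of probability at least $1/2$, so the expected proportion of such $t$ is at most $2 \alpha D \varepsilon$ by (S3). The triangle inequalities involving $0$ give $\abs(\|\nu_i\|^2 - \|\nu'_i\|^2) \leq \|\nu_i - \nu'_i\|^2$. Therefore
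\[
\Ex \sum_i \lambda(\Omega(\nu,i) \triangle \Omega(\nu',i)) \leq 8 \alpha D \varepsilon + \alpha \varepsilon/4.
\]
The union of all the $\Omega(\nu,i)$ and $\Omega(\nu',i)$ has measure at least $\alpha m(\nu)/4$. If $\sigma(\nu) \neq \sigma(\nu')$, the first point in this union lies in one of the symmetric differences. Dividing the two bounds gives (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{rounding}]
{\it The relaxation.} We look for a unit vector $\xi_0$ and vectors $\xi_{v,s}$ for $v \in \N_{<n}$ and $s \in \cB$. For a ball $B \subset \Zp$ of radius at least $p^{-K}$, put $\xi_{v,B} := \sum_{s \subset B} \xi_{v,s}$. We impose the following constraints:
\begin{itemize}
\item[(a)] For each $v$, the vectors $\xi_{v,s}$ are pairwise orthogonal and their sum is $\xi_0$.
\item[(b)] All inner products $\langle \xi_{u,s}, \xi_{v,t} \rangle$ are non-negative.
\item[(c)] The set $X$ consisting of $0$ and all the $\xi_{v,B}$ is an $\ell_2^2$-set.
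\end{itemize}
Then $\mu_v(s) := \|\xi_{v,s}\|^2$ is a probability distribution on $\cB$, and $\mu_{u,v}(s,t) := \langle \xi_{u,s}, \xi_{v,t} \rangle$ is a distribution on $\cB^2$ with marginals $\mu_u$ and $\mu_v$. For $e = (u,v,a,b,c)$, put
\[
d_e := \sum_{s,t} \mu_{u,v}(s,t) \, \delta(as, bt + c).
\]
Let $\gamma$ be the constant of Lemma \ref{selection} for sets of size at most $2np^K$, and put $\beta := 4 \gamma + 10$. We minimise
\begin{equation}
\label{objective}
\beta \sum_e d_e + \sum_{v,s} \mu_v(s) f_v(s).
\end{equation}
This is a semidefinite programme in the Gram matrix. Each $\vec{s}^{\,*}$ gives a feasible solution $\xi_{v,s} = [s = s^*_v] \xi_0$ of value $\beta \Delta(\vec{s}^{\,*}) + F(\vec{s}^{\,*})$. Mix the optimal Gram matrix with the average of the Gram matrices of all these solutions, giving the average a sufficiently small inverse polynomial weight. This increases (\ref{objective}) by at most $\zeta/2$, and makes every $\mu_v(s)$ at least an inverse polynomial.

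It now suffices to sample an $\vec{s}$ such that each $s_v$ has law $\mu_v$ and
\begin{equation}
\label{goal}
\Ex \, \delta(a s_u, b s_v + c) \leq \beta d_e
\end{equation}
for each $e = (u,v,a,b,c)$.

\vs
{\it The rounding.} For each $v$ and each ball $B \subset \Zp$ of radius greater than $p^{-K}$, the vectors $\xi_{v,B'}$ for the children $B'$ of $B$ form a node of mass $\|\xi_{v,B}\|^2$. We call it the node $(v,B)$. Let $\sigma_j$ for $-K \leq j < K$ be independent maps given by Lemma \ref{selection} for this family of nodes. Take an independent uniform $\theta \in [0,1)$, and put
\[
\rho_v := \sum_{s,s'} \mu_v(s) \mu_v(s') \diam(s \cup s') \in [p^{-K},1], \qquad \kappa_v := \lfloor \theta - \log_p \rho_v \rfloor.
\]
Starting from $B_v(0) := \Zp$, let $B_v(k+1)$ be the child of $B_v(k)$ chosen by $\sigma_{k - \kappa_v}$ at the node $(v,B_v(k))$. Output $s_v := B_v(K)$. A variable uses different maps at different steps. Hence, by Lemma \ref{selection} (1), the law of $s_v$ is $\mu_v$, even conditionally on $\theta$.

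Fix $e = (u,v,a,b,c)$. Put $P := a s_u$ and $Q := b s_v + c$. Let $(P',Q') := (as, bt + c)$, where $(s,t)$ has law $\mu_{u,v}$ and is independent of the rounding. Then $P'$ has the law of $P$, $Q'$ has the law of $Q$, and $\Ex \, \delta(P',Q') = d_e$. We say that $e$ is {\it aligned} if $|a| p^{-\kappa_u} = |b| p^{-\kappa_v}$. This depends only on $\theta$.

\vs
{\it The misaligned case.} Put $\rho := |a| \rho_u$ and $\rho' := |b| \rho_v$. For any balls $Y,Y',Z$, we have
\[
\diam(Y \cup Z) \leq \delta(Y,Y') + \diam(Y' \cup Z).
\]
Applying this twice to two independent copies of $(P',Q')$ gives $\abs(\rho - \rho') \leq 2 d_e$. We also have
\[
\delta(P,Q) \leq \diam(P \cup P') + \delta(P',Q') + \diam(Q' \cup Q),
\]
and hence $\Ex(\delta(P,Q) \mid \theta) \leq \rho + \rho' + d_e$ for every $\theta$.

The tuple $e$ is aligned exactly when $\lfloor \theta - \log_p \rho \rfloor = \lfloor \theta - \log_p \rho' \rfloor$. Assume $\rho \leq \rho'$ by symmetry. The probability of misalignment is $\min \{1, \log_p(\rho'/\rho)\}$, and
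\[
(\rho + \rho') \min \{1, \log_p(\rho'/\rho)\} \leq (\rho' - \rho) + 2 \rho \cdot \frac{\rho' - \rho}{\rho \ln p} \leq 4 (\rho' - \rho) \leq 8 d_e.
\]
Thus the misaligned values of $\theta$ contribute at most $9 d_e$ to $\Ex \, \delta(P,Q)$.

\vs
{\it The aligned case.} Condition on a $\theta$ for which $e$ is aligned. Put $R_0 := \max \{|a|,|b|\} p^{-K}$, and let $R$ range over the elements of $p^{\Z}$ with $R \geq R_0$. Write $P^R$ for the ball of radius $R$ containing $P$, and similarly for the other balls. Put $\omega(R) := \Pr(P'^R \neq Q'^R)$. We claim that
\begin{equation}
\label{split}
\Pr(P^{pR} = Q^{pR} \text{ and } P^R \neq Q^R) \leq 2 \gamma \omega(R).
\end{equation}
If $R \geq \min \{|a|,|b|\}$, one of $P^R$ and $Q^R$ is constant. Then $\Pr(P^R \neq Q^R)$ depends only on the marginals and equals $\omega(R)$.

Suppose $R < \min \{|a|,|b|\}$. For a ball $Y$ of radius at least $R_0$, put
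\[
\phi(Y) := \sum_{s \colon as \subset Y} \xi_{u,s}, \qquad \psi(Y) := \sum_{t \colon bt + c \subset Y} \xi_{v,t}.
\]
The step from $P^{pR}$ to $P^R$ uses $\sigma_{k - \kappa_u}$ with $|a| p^{-k} = pR$. The step from $Q^{pR}$ to $Q^R$ uses $\sigma_{k' - \kappa_v}$ with $|b| p^{-k'} = pR$. By the alignment, these are the same map $\sigma_j$. For a ball $Y$ of radius $pR$, the event $P^{pR} = Q^{pR} = Y$ depends only on maps of index less than $j$, and has probability at most $\|\phi(Y)\|^2$. Given this event, Lemma \ref{selection} (2) bounds the probability of $P^R \neq Q^R$ by
\[
\frac{\gamma}{\|\phi(Y)\|^2} \sum_{Y' \text{ child of } Y} \|\phi(Y') - \psi(Y')\|^2.
\]
Summing over all balls $Y'$ of radius $R$, we have
\[
\sum_{Y'} \|\phi(Y') - \psi(Y')\|^2 = 2 - 2 \sum_{Y'} \langle \phi(Y'), \psi(Y') \rangle = 2 \omega(R).
\]
This proves (\ref{split}).

If $P^{R_0} = Q^{R_0}$, then $\delta(P,Q) \leq d_e$. Indeed, $\delta(P,Q) = 0$ when $|a| = |b|$, and otherwise $\delta(P,Q) = R_0 \leq \delta(P',Q')$. If $P^{R_0} \neq Q^{R_0}$, then $\delta(P,Q) = pR$ for the unique $R$ for which the event in (\ref{split}) occurs. Finally, $P'^R \neq Q'^R$ implies $pR \leq \delta(P',Q')$, and hence summing a geometric series gives $\sum_R pR \, \omega(R) \leq 2 d_e$. We obtain
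\[
\Ex(\delta(P,Q) \mid \theta) \leq d_e + 2 \gamma \sum_R pR \, \omega(R) \leq (1 + 4 \gamma) d_e.
\]
The two cases together give (\ref{goal}).
\end{proof}

\section{Approximation}
\label{Approximation}

\begin{thm}[Approximation of two-variable regression]
\label{approximation}
The $p$-adic linear regression with $N$ rational rows, each involving at most two variables, has a randomised $O(\sqrt{\log N})$-approximation.
\end{thm}

Theorem \ref{rounding} handles $O(\log N)$ digits in polynomial time. The following lemma deals with the remaining digits.

\begin{lmm}
\label{differences}
Let $g(\vec{z}) = \sum_e |a_e (z_{u_e} - z_{v_e} - c_e)|$ be an instance in $n$ variables with $a_e \neq 0$ and $u_e \neq v_e$. Let $W \geq 1$ be a power of $p$, let $\zeta \in (0,1)$, and let $\beta$ be as in Theorem \ref{rounding} for $K = 1$. In expected time polynomial in the input length, $W$, and $\zeta^{-1}$, one can sample a $\vec{z} \in \Q^n$ such that
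\[
\Ex \min \{g(\vec{z}),W\} \leq 2 \beta \opt(g) + \zeta.
\]
\end{lmm}

\begin{proof}
Put $w_e(\vec{z}) := z_{u_e} - z_{v_e} - c_e$, and fix an optimal $\vec{z}^{\,*}$. Choose integers $k_0 < k_1$ of polynomial magnitude such that all $c_e$ lie in $p^{k_0} \Zp$ and $p^{-k_1} \sum_e |a_e| \leq \zeta/2$. Start with $\vec{z} = \vec{0}$, and perform the stages $k = k_0,\ldots,k_1 - 1$.

At stage $k$, call $e$ {\it alive} if $w_e(\vec{z}) \in p^k \Zp$. We replace $\vec{z}$ by $\vec{z} + p^k \vec{t}$ for some $\vec{t} \in \N_{<p}^n$. An alive row {\it dies} if $t_{u_e} - t_{v_e} + p^{-k} w_e(\vec{z})$ is a unit, and we then charge $\min \{|a_e| p^{-k}, W\}$ for it. The total charge is the function $\Delta$ of a ball problem of depth $1$: an alive $e$ gives the tuple $(u_e,v_e,a,a,-a p^{-k} w_e(\vec{z}))$, where $|a|$ is its charge. We choose $\vec{t}$ by Theorem \ref{rounding} with $F = 0$ and the additive error $\zeta/(2(k_1 - k_0))$.

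To bound the least possible charge, put $z'_v := z^*_v + \tau_k(z_v - z^*_v)$. Then $\vec{z}^{\,\prime} \equiv \vec{z} \pmod{p^k}$. If $e$ is alive and $w_e(\vec{z}^{\,*}) \in p^{k+1} \Zp$, then $z_{u_e} - z^*_{u_e} \equiv z_{v_e} - z^*_{v_e} \pmod{p^k}$, and hence $w_e(\vec{z}^{\,\prime}) = w_e(\vec{z}^{\,*})$. Such a row does not die under the choice $\vec{t} \equiv p^{-k}(\vec{z}^{\,\prime} - \vec{z}) \pmod{p}$. Whatever the earlier stages did, the least charge at stage $k$ is therefore at most
\[
\sum_e |a_e| p^{-k} \, \bigl[ |w_e(\vec{z}^{\,*})| \geq p^{-k} \bigr].
\]
The sum of these bounds over $k$ is at most $2 \opt(g)$.

All rows are alive at the beginning. A row which dies at stage $k$ has the final cost $|a_e| p^{-k}$, and the rows which never die cost at most $\zeta/2$ in total. Hence $\min \{g(\vec{z}),W\}$ is at most the sum of all charges plus $\zeta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{approximation}]
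By Lemma \ref{normalisation}, we may assume that $\ell$ is normalised and $1 \leq n \leq N$. Put $K := 3L$. By (\ref{precision}), there is a $\beta = O(\sqrt{\log N})$ which is valid in Theorem \ref{rounding} for both depths $1$ and $K$. We may assume $16 \beta \leq p^L$, because otherwise $N$ is bounded and $\vec{0}$ is a solution within the factor $pN$.

\vs
{\it Step 1: the shape of the rows.} Consider the lattice
\[
\Lambda := \{\vec{x} \in \Qp^n \mid A \vec{x} \in \Zp^N\} = A_I^{-1} \Zp^n.
\]
It contains every optimal solution, since $\opt(\ell) \leq 1$ and $\vec{y} \in \Zp^N$. Rescale the variables by powers of $p$ so that each coordinate projection of $\Lambda$ is $\Zp$. The factors can be read off from the rows of $A_I^{-1}$.

Call a row {\it heavy} if its linear part has a coefficient outside $\Zp$. A heavy row has the form $a_e x_u - b_e x_v - y_e$ with $u \neq v$ and $|a_e| = |b_e| > 1$. Indeed, otherwise the variable with the largest coefficient could not be a unit at any point of $\Lambda$. Regard the heavy rows as edges of weight $|a_e|$, and take a spanning forest of maximum weight. Multiplying the variables by rational $p$-adic units along the forest, we arrange $a_e = b_e$ for all edges of the forest.

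Let $e$ be any heavy row, with the ends $u$ and $v$. Every edge on the path from $u$ to $v$ in the forest has weight at least $|a_e|$. Hence $|a_e (x_u - x_v)| \leq 1$ on $\Lambda$. With $\eta_e := a_e - b_e$, it follows that $|\eta_e x_v| \leq 1$ on $\Lambda$. Therefore
\begin{equation}
\label{shape}
r_e(\vec{x}) = a_e (x_u - x_v) + \eta_e x_v - y_e, \qquad \eta_e, y_e \in \Zp.
\end{equation}
From now on, fix an optimal $\vec{x}^{\,*} \in \Lambda \subset \Zp^n$.

\vs
{\it Step 2: the deep rows.} Call a heavy row {\it deep} if $|a_e| \geq p^{2L}$. Let $H$ range over the connected components, including isolated vertices, of the graph on $\N_{<n}$ formed by the deep rows. For $t \in \N_{<p^L}$, put
\[
r_{e,t}(\vec{z}) := a_e (z_u - z_v) + \eta_e t - y_e, \qquad g_{H,t}(\vec{z}) := \sum_{e \text{ deep in } H} |r_{e,t}(\vec{z})|.
\]
Apply Lemma \ref{differences} to every $g_{H,t}$ with $W = p^L$ and $\zeta = p^{-L}$. Let $\vec{z}^{\,H,t}$ be the better of its output and $\vec{0}$, and put $f_H(t) := g_{H,t}(\vec{z}^{\,H,t})$. Note that $f_H(t) \leq g_{H,t}(\vec{0}) \leq N \leq p^L$.

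The coordinates of $\vec{x}^{\,*}$ on $H$ have a common residue $t_H^*$ modulo $p^L$, and $|r_e(\vec{x}^{\,*}) - r_{e,t_H^*}(\vec{x}^{\,*})| \leq p^{-L}$ for every deep $e$ in $H$. By (\ref{precision}), we obtain
\begin{equation}
\label{deep cost}
\Ex \sum_H f_H(t_H^*) \leq 2 \beta (\opt(\ell) + N p^{-L}) + N p^{-L} \leq 5 \beta \opt(\ell).
\end{equation}

\vs
{\it Step 3: the first $K$ digits.} We define a ball problem of depth $K$. For $s \in \cB$, let $\bar{s} \in \N_{<p^K}$ be its representative.
\begin{itemize}
\item A row $a_e x_u - b_e x_v - y_e$ with two variables gives the tuple $(u,v,a_e,b_e,y_e)$. If $|a_e| > p^{4L}$, we first multiply $(a_e,b_e,y_e)$ by the power of $p$ which lowers $|a_e|$ to $p^{4L}$.
\item A row involving at most one variable $x_v$ adds $|r_e(\bar{s}_v)|$ to $f_v(s_v)$.
\item For each $H$, we choose one $v \in H$ and add $f_H(\bar{s}_v \bmod p^L)$ to $f_v(s_v)$.
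\end{itemize}
We may take $W = p^{4L}$, so Theorem \ref{rounding} with $\zeta = p^{-L}$ returns an $\vec{s}$ in expected polynomial time.

Let $s^*_v$ be the ball containing $x^*_v$. At $\vec{s}^{\,*}$, the term coming from a row $e$ is at most $|r_e(\vec{x}^{\,*})| + p^{-K}$. Here we use that a row with $|a_e| \neq |b_e|$ is not heavy. These terms sum to at most $2 \opt(\ell)$. Together with (\ref{deep cost}), this gives $\Ex(\Delta(\vec{s}) + F(\vec{s})) \leq 8 \beta \opt(\ell)$. With probability at least $1/2$, we thus have
\begin{equation}
\label{success}
\Delta(\vec{s}) + F(\vec{s}) \leq 16 \beta \opt(\ell) \leq p^L.
\end{equation}
Assume (\ref{success}), and let $\vec{x}$ be any point with $x_v \in s_v$ for all $v$. For a deep row $e$, put $R_e := |a_e| p^{-K} \geq p^{-L}$, where $a_e$ is the coefficient in (\ref{shape}). The term of $e$ in $\Delta(\vec{s})$ is
\[
\bigl[ |r_e(\vec{x})| > R_e \bigr] \cdot |r_e(\vec{x})| \cdot \min \{1, p^{4L}/|a_e|\},
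\]
and it is at most $p^L$. This has two consequences.
\begin{itemize}
\item[(i)] If $|r_e(\vec{x})| > R_e$, then $|a_e| \leq p^{4L}$, and the term equals $|r_e(\vec{x})|$.
\item[(ii)] We have $|x_u - x_v| \leq p^{-L}$. Otherwise (\ref{shape}) would give $|r_e(\vec{x})| = |a_e| |x_u - x_v| > R_e$, and the term would be at least $p^{2L} |x_u - x_v| > p^L$.
\end{itemize}

\vs
{\it Step 4: the remaining digits.} By (ii), the numbers $\bar{s}_v$ for $v \in H$ have a common residue $t$ modulo $p^L$. With $\vec{z} := \vec{z}^{\,H,t}$, we output
\[
x_v := z_v + \tau_K(\bar{s}_v - z_v) \in s_v \qquad (v \in H).
\]
If a row is not deep, its coefficients have absolute values less than $p^{2L}$. Hence its cost at $\vec{x}$ exceeds its term in the ball problem by at most $p^{2L - K} = p^{-L}$.

Let $e$ be a deep row in $H$. We have $|r_e(\vec{x}) - r_{e,t}(\vec{x})| \leq p^{-L} \leq R_e$. There are three cases.
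\begin{itemize}
\item If $|r_e(\vec{x})| > R_e$, then $|r_e(\vec{x})|$ is the term of $e$ in $\Delta(\vec{s})$ by (i).
\item If $|r_e(\vec{x})| \leq R_e < |r_{e,t}(\vec{z})|$, then $|r_e(\vec{x})| \leq |r_{e,t}(\vec{z})|$.
\item If $|r_e(\vec{x})| \leq R_e$ and $|r_{e,t}(\vec{z})| \leq R_e$, then $|r_{e,t}(\vec{x}) - r_{e,t}(\vec{z})| \leq R_e$. This means $x_u - z_u \equiv x_v - z_v \pmod{p^K}$. Both sides are values of $\tau_K$, so they are equal. Hence $r_{e,t}(\vec{x}) = r_{e,t}(\vec{z})$, and $|r_e(\vec{x})| \leq |r_{e,t}(\vec{z})| + p^{-L}$.
\end{itemize}
The numbers $|r_{e,t}(\vec{z})|$ for the deep rows in $H$ sum to $f_H(t)$, which is a term of $F(\vec{s})$. Summing over all rows, we conclude that
\[
\ell(\vec{x}) \leq \Delta(\vec{s}) + F(\vec{s}) + N p^{-L} \leq (16 \beta + 1) \opt(\ell).
\]
To obtain a worst-case polynomial running time, abort runs which take too long, and keep the best result of a constant number of runs.
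\end{proof}

\section{Classification}
\label{Classification}

\begin{dfn}
A template $\Gamma$ is {\it elementary} if at least one of the following holds:
\begin{itemize}
\item[(E1)] Every member has arity $1$.
\item[(E2)] There is a $t \in \Q$ such that every member vanishes at $(t,\ldots,t)$.
\item[(E3)] There are $s,t \in \Q$ such that every member is a scalar multiple of $x - y$, $x - s$, or $x - t$.
\end{itemize}
\end{dfn}

We use the Unique Games Conjecture of \cite{Kho02} in the following form (cf.\ \cite{KKMO07}). A {\it unique game} is a bipartite multigraph, regular on the left side, with a permutation $\pi_e$ of $\N_{<M}$ for each edge $e$. A labelling $\lambda$ of the vertices {\it satisfies} $e = (u,v)$ if $\lambda(u) = \pi_e(\lambda(v))$. The conjecture says that for every $\eta > 0$, there is an $M$ for which it is NP-hard to distinguish games in which a proportion at least $1 - \eta$ of the edges can be satisfied from games in which at most a proportion $\eta$ can be satisfied.

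\begin{thm}[Classification of approximability]
\label{classification}
If a template $\Gamma$ is elementary, then $\LR(\Gamma)$ is exactly solvable in polynomial time. Otherwise, it is NP-hard to approximate within $1 + \varepsilon$ for some $\varepsilon > 0$, and the following hold:
\begin{itemize}
\item[(1)] If all arities are at most $2$ and $G_{\Gamma}$ is discrete in $\Aff(\Qp)$, then $\LR(\Gamma)$ has a deterministic $O(1)$-approximation.
\item[(2)] If all arities are at most $2$ and $G_{\Gamma}$ is not discrete, then $\LR(\Gamma)$ has a randomised $O(\sqrt{\log N})$-approximation. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant.
\item[(3)] If some arity is at least $3$, then an $\alpha(N)$-approximation of $\LR(\Gamma)$ with $\alpha$ non-decreasing gives a $3 \alpha(O(N^6))$-approximation of the unrestricted $p$-adic linear regression. For every $c > 0$, it is NP-hard to approximate $\LR(\Gamma)$ within $(\log N)^c$.
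\end{itemize}
\end{thm}

The proof is divided into six lemmas. We say that $\Gamma$ {\it defines} a pattern $\psi(\vec{x})$ if there is an instance $\ell(\vec{x},\vec{x}^{\,\prime})$ of $\LR(\Gamma)$ whose zero set projects onto the zero set of $\psi$. In this case,
\begin{equation}
\label{gadget}
\min_{\vec{x}^{\,\prime}} \ell(\vec{x},\vec{x}^{\,\prime}) = \kappa |\psi(\vec{x})|
\end{equation}
for some $\kappa \in \Q_{>0}$. Indeed, move a rational zero of $\ell$ to the origin. The left hand side becomes a seminorm vanishing on the kernel of $\psi$, and hence is a multiple of $|\psi|$. The factor is positive and rational by Lemma \ref{basic}.

\vs
By (\ref{gadget}) and repetition of rows, $\LR(\Gamma \cup \{\psi\})$ reduces to $\LR(\Gamma)$ with a linear increase of $N$ and no loss in the ratio. We say that $\Gamma$ {\it simulates} a template $\Gamma'$ if $\LR(\Gamma')$ has such a reduction to $\LR(\Gamma)$. Multiplying patterns by non-zero scalars, and applying one invertible rational affine substitution to all variables, also give simulations.

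\begin{lmm}
\label{constants}
A non-elementary template $\Gamma$ simulates $\Gamma \cup \{x - y, x - a, x - b, x - c\}$ for some distinct $a,b,c \in \Q$.
\end{lmm}

\begin{proof}
Since (E1) fails, some $\varphi \in \Gamma$ has arity at least $2$. The rows $\varphi(x,\vec{z})$ and $\varphi(y,\vec{z})$ define $x - y$. If some member has a non-zero sum of coefficients, put $\Gamma_0 := \Gamma$. Identifying all variables of that member defines a pattern of arity $1$. Otherwise, put $\Gamma_0 := \Gamma \cup \{x\}$. In this case, all instances of $\LR(\Gamma \cup \{x - y\})$ are invariant under simultaneous translation of the variables. Hence $\Gamma$ simulates $\Gamma_0$: replace each row $x_v$ by $x_v - x_{\infty}$ for one new variable $x_{\infty}$.

In both cases, the set $C$ of $t \in \Q$ such that $\Gamma_0$ defines $x - t$ is non-empty. If we substitute elements of $C$ for all variables but one of a member of $\Gamma$, the root in the remaining variable again lies in $C$. Thus $\# C = 1$ would imply (E2).

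Suppose that $C = \{s,t\}$ with $s \neq t$. A member of arity at least $3$ would give three distinct roots, because the sum of two subsets of $\Q$ with two elements each has at least three elements. The affine map of a member of arity $2$ permutes $C$, so the member is a multiple of $x - y$ or $x + y - s - t$. The latter would put $(s + t)/2$ in $C$. Members of arity $1$ have their roots in $C$. Thus (E3) would hold. We conclude that $\# C \geq 3$.
\end{proof}

The next lemma is a variant of the hardness of three-terminal problems in \cite{DJP+94} and \cite{Kar04}. We prove it with Baker's forcing term.

\begin{lmm}
\label{three points}
For distinct $a,b,c \in \Q$, there is an $\varepsilon > 0$ such that $\LR(\{x - y, x - a, x - b, x - c\})$ is NP-hard to approximate within $1 + \varepsilon$.
\end{lmm}

\begin{proof}
By Lemma \ref{basic}, every instance has an optimal solution with values in $T := \{a,b,c\}$. So we let all variables range over $T$. Fixed non-negative rational weights can be realised by repetition of rows.

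The function $U_{a,b}(x) := |x - a| + |x - b|$ is minimised exactly at $a$ and $b$. Put $w := |b - c|/(|a - b| + |a - c|) < 1$. For a sufficiently large $w'$, the function
\[
V_{a,b,c}(x,y) := |x - y| + w (|x - b| + |y - c|) + w' (U_{a,b}(x) + U_{a,c}(y))
\]
is minimised exactly at $(a,a)$ and $(b,c)$. Hence
\[
V(x,x') := \min_{y,z \in T} \bigl( V_{a,b,c}(x,y) + V_{c,a,b}(y,z) + V_{b,c,a}(z,x') \bigr)
\]
is minimised exactly at $(a,b)$ and $(b,a)$. Add a non-negative multiple of $|x - a| + |x' - a|$ or of $|x - b| + |x' - b|$ so that $V(a,a) = V(b,b)$. This preserves the equality $V(a,b) = V(b,a)$ and the positive number $V(a,a) + V(b,b) - 2V(a,b)$. Finally, add a large multiple of $U_{a,b}(x) + U_{a,b}(x')$, so that pairs involving $c$ cost more than all other pairs.

For a graph with $m$ edges and maximum cut $m'$, the minimum of $\sum_{(u,v)} V(x_u,x_v)$ is now $m V(a,a) - m' (V(a,a) - V(a,b))$. A $(1 + \varepsilon)$-approximation thus determines $m' \geq m/2$ up to $O(\varepsilon m)$. This is NP-hard for a small $\varepsilon$ by \cite{Has01}.
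\end{proof}

We will use the following observation twice. If $G_{\Gamma}$ contains no non-trivial translation, then it is abelian, since commutators are translations. A non-trivial element has a unique fixed point, which is rational and is fixed by the whole group. After a translation of all variables, we may therefore regard $G_{\Gamma}$ as a subgroup of $\Q^{\times}$.

\vs
In the next lemma, the fixed point plays the role of the neutral label in the half-integral relaxations of \cite{IWY16}.

\begin{lmm}
\label{discrete}
If all arities in $\Gamma$ are at most $2$ and $G_{\Gamma}$ is discrete, then $\LR(\Gamma)$ has a deterministic $O(1)$-approximation.
\end{lmm}

\begin{proof}
The $p^j$-th powers of a translation converge to the identity. Hence $G := G_{\Gamma}$ contains no non-trivial translation, and we may assume $G \subset \Q^{\times}$. Every row has the form $a (x_u - g x_v)$ with $g$ a generator of $G$, or $a (x_u - c)$ with $c \in C \cup \{0\}$, where $C \subset \Q^{\times}$ is a fixed finite set.

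Put $T := GC \cup \{0\}$. For $x,y \in T$, put
\[
d(x,y) := [x \neq y] (|x| + |y|) = \sum_{t \in T \setminus \{0\}} |t| \abs([x = t] - [y = t]).
\]
The discrete subgroup $G \cap \Zp^{\times}$ of $\Zp^{\times}$ is finite. Hence only finitely many units are ratios of elements of $GC$. It follows that there is a constant $\kappa > 0$ with
\[
\kappa \, d(x,y) \leq |x - y| \leq d(x,y) \qquad (x,y \in T).
\]

Let $T_n$ be the set of $gc$ with $c \in C$ and $g$ a product of at most $n$ generators or their inverses. Since $G$ is abelian, $\# T_n$ is polynomial in $n$. Take an optimal solution as in Lemma \ref{basic}, and consider the graph of its vanishing rows with two variables. If a component carries a vanishing row $a (x_u - c)$ with $c \in C$, all its values lie in $T_n$. On every other component, the vanishing rows are homogeneous, and we may set all values to $0$ by the last assertion of Lemma \ref{basic}. Thus some optimal solution has values in $T_n \cup \{0\}$.

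Take real variables $\mu_{v,t} \geq 0$ for $t \in T_n$ with $\sum_t \mu_{v,t} \leq 1$, and put $\mu_{v,t} := 0$ for the other $t$. By linear programming, minimise the sum over the rows of
\[
|a| \sum_{t \neq 0} |t| \abs(\mu_{u,t} - \mu_{v,t/g}) \qquad \text{or} \qquad |a| \sum_{t \neq 0} |t| \abs(\mu_{u,t} - [t = c]),
\]
according to the form of the row. The minimum is at most $\kappa^{-1} \opt(\ell)$. Take a uniform $\theta \in (1/2,1)$. Put $x_v := t$ if $\mu_{v,t} > \theta$, which holds for at most one $t$, and $x_v := 0$ if there is no such $t$. The threshold separates two real numbers with probability at most twice their distance. Hence $\Ex \, \ell(\vec{x}) \leq 2 \kappa^{-1} \opt(\ell)$. There are polynomially many outcomes, and we return the best one.
\end{proof}

The first half of the next proof is the long code test of \cite{KKMO07}, read with two different moduli (cf.\ \cite{OWZ11} for equations over the integers).

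\begin{lmm}
\label{non-discrete}
Suppose that $\Gamma$ is not elementary and $G_{\Gamma}$ is not discrete. Under the Unique Games Conjecture, $\LR(\Gamma)$ is NP-hard to approximate within any constant.
\end{lmm}

\begin{proof}
{\it Differences.} Let $\varepsilon > 0$ be a small rational number and $q \geq \varepsilon^{-1}$ a power of $p$. We first prove a gap of order $\varepsilon^{-1/2}$ for the template
\[
\Gamma_q := \{x - y - k \mid k \in \Z, \ -q < k < q\}.
\]
Let $w$ be uniform in $(\Z/q\Z)^M$, and obtain $w'$ by resampling each coordinate of $w$ independently with probability $\varepsilon$. We use the following case of the Majority Is Stablest theorem (\cite{MOO10} Theorem 4.4). There are a $c_p > 0$ depending only on $p$, and $d,\tau > 0$ independent of $M$, such that
\begin{equation}
\label{stablest}
\Ex \, g(w) g(w') \leq p^{-1} - c_p \sqrt{\varepsilon}
\end{equation}
for every $g \colon (\Z/q\Z)^M \to [0,1]$ of mean $p^{-1}$ whose influences of degree at most $d$ are all at most $\tau$. Indeed, that theorem bounds the left hand side, up to an arbitrarily small error, by $p^{-1} - \Pr(Z \leq t < Z')$. Here $Z$ and $Z'$ are standard Gaussian variables with correlation $1 - \varepsilon$, and $\Pr(Z \leq t) = p^{-1}$. The subtracted probability has order $\sqrt{\varepsilon}$.

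Take a unique game with $\eta \leq \min \{\varepsilon, \tau^2/(8d)\}$, and represent residues by $\N_{<q}$. Introduce a variable $z_{v,w}$ for each right vertex $v$ and each $w \in (\Z/q\Z)^M$ with $w_0 = 0$. For an arbitrary $w$, put
\[
f_v(w) := z_{v, w - (w_0,\ldots,w_0)} + w_0.
\]
Choose a uniform left vertex $u$, two independent uniform edges $e = (u,v)$ and $e' = (u,v')$, and $(w,w')$ as above. Form the row
\[
f_v(w \circ \pi_e) - f_{v'}(w' \circ \pi_{e'}).
\]
Listing these rows with multiplicities proportional to their probabilities gives an instance $\ell$ of $\LR(\Gamma_q)$ of polynomial size.

Suppose that a labelling $\lambda$ satisfies a proportion at least $1 - \eta$ of the edges. Put $z_{v,w} := w_{\lambda(v)}$. Every row has an integer value, which is divisible by $q$ with probability at least $1 - 2\eta - \varepsilon$. Hence $\opt(\ell)/N \leq 2\eta + \varepsilon + q^{-1} \leq 4 \varepsilon$.

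Suppose that no labelling satisfies a proportion greater than $\eta$, and take arbitrary values of the variables in $\Qp$. Let $\chi_v(w)$ be $1$ if the digit of $p^0$ in $f_v(w)$ is $0$, and $0$ otherwise. Since $f_v(w + (1,\ldots,1)) \equiv f_v(w) + 1 \pmod{p}$, the mean of $\chi_v$ is $p^{-1}$. Let $g_u(w)$ be the average of $\chi_v(w \circ \pi_e)$ over the edges $e = (u,v)$. Two numbers with different digits of $p^0$ are at distance at least $1$. Therefore
\[
\ell/N \geq \Pr \bigl( \chi_v(w \circ \pi_e) \neq \chi_{v'}(w' \circ \pi_{e'}) \bigr) = 2 \, \Ex_u \bigl( p^{-1} - \Ex \, g_u(w) g_u(w') \bigr),
\]
and the term for each $u$ is non-negative.

Call $u$ {\it bad} if some coordinate has influence of degree at most $d$ greater than $\tau$ on $g_u$, and label it by such a coordinate $i$. By the convexity of influences, for a proportion at least $\tau/2$ of the edges $e = (u,v)$, the corresponding influence of $\pi_e^{-1}(i)$ on $\chi_v$ is at least $\tau/2$. Each $\chi_v$ has at most $2d/\tau$ such coordinates. Labelling $v$ by a random one satisfies, in expectation, a proportion at least $\tau^2/(4d)$ of the edges at each bad $u$. Hence the proportion of bad vertices is at most $4 d \eta/\tau^2 \leq 1/2$. By (\ref{stablest}), we obtain $\opt(\ell)/N \geq c_p \sqrt{\varepsilon}$.

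\vs
{\it Transfer to $\Gamma$.} Chains of rows show that $\Gamma$ defines $x - g(y)$ for every $g \in G_{\Gamma}$. If $G_{\Gamma}$ contains a non-trivial translation, then $\Gamma$ simulates $\Gamma_q$ after a rescaling of the variables, and we are done.

Otherwise, we may assume $G_{\Gamma} \subset \Q^{\times}$. As it is not discrete, it contains an $h \neq 1$ in $1 + p^2 \Zp$. One of the constants in Lemma \ref{constants} is non-zero. After a rescaling, $\Gamma$ thus simulates $\{x - y, x - hy, x - 1\}$.

Let $\ell$ be an instance of $\LR(\Gamma_q)$ with $N$ rows $z_u - z_v - k_e$. Put $h_1 := h^{p^j}$, where $p^j$ is the least power of $p$ with $p^j \geq N$. Choose a root in each connected component of the graph of $\ell$, and put
\[
\ell'(\vec{x}) := \sum_e |x_u - h_1^{k_e} x_v| + \sum_{v \text{ root}} |x_v - 1|.
\]
Since $h$ is a unit, a term with $k_e \neq 0$ is the minimum cost of a chain of $p^j \abs(k_e)$ rows of the pattern $x - hy$. So $\ell'$ is realised by an instance of polynomial size. It remains to show that
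\[
\opt(\ell') = |\log h_1| \opt(\ell),
\]
where $\log$ is the $p$-adic logarithm, an isometric isomorphism from $1 + p^2 \Zp$ to $p^2 \Zp$.

By Lemma \ref{basic}, $\ell$ has an optimal solution $\vec{z} \in \Z^n$ vanishing at the roots. The point $x_v := h_1^{z_v}$ gives the inequality $\leq$. In particular, $\opt(\ell') \leq N |\log h_1| \leq p^{-2}$. By following paths from the roots, we see that every coordinate of an optimal $\vec{x}$ lies in $1 + p^2 \Zp$. The point $z_v := \log x_v/\log h_1$ then gives the inequality $\geq$.
\end{proof}

\begin{lmm}
\label{complete}
Suppose that $\Gamma$ is not elementary and has a member of arity at least $3$. An $\alpha(N)$-approximation of $\LR(\Gamma)$ with $\alpha$ non-decreasing gives a $3 \alpha(O(N^6))$-approximation of the unrestricted problem.
\end{lmm}

\begin{proof}
By Lemma \ref{constants} and an affine substitution, we may assume that $x$ and $x - 1$ belong to $\Gamma$. Setting surplus variables to $0$, we define a pattern $\varphi$ of arity $3$. The four rows
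\[
\varphi(x_0,y,z), \quad \varphi(x_1,y',z), \quad \varphi(x_2,y,z'), \quad \varphi(x_3,y',z')
\]
define $x_0 - x_1 - x_2 + x_3$. Hence $\Gamma$ simulates $\{x, x - 1, x + y - z\}$.

Let $\ell$ be an arbitrary normalised instance. After the substitution by $A_I^{-1}$, the matrix $A$ has entries in $\Zp$ and contains an identity matrix, and optimal solutions lie in $\Zp^n$. Replace the entries of $A$ and $\vec{y}$ by their residues in $\N_{<p^L}$, and call the resulting rows $\tilde{r}_e$. They can be computed from $0$, $1$, and $\vec{x}$ by a circuit of $O(N^2 p^L)$ additions and subtractions. Introduce a variable for each gate and each of the two constants, and repeat the row describing it $p^L$ times. Add the row $o_e$ once for each output variable $o_e$. This gives an instance $\ell'$ with $O(N^6)$ rows, and $\opt(\ell') \leq \opt(\ell) + N p^{-L} \leq 2 \opt(\ell)$.

Take a solution of $\ell'$ of cost $c$. If $c > 1$, then $\ell(\vec{0}) < c$. If $c \leq 1$, every gate is correct modulo $p^L$, and hence $o_e \equiv \tilde{r}_e(\vec{x}) \pmod{p^L}$. Since $|o_e| \leq 1$, the rows of the identity matrix give $\vec{x} \in \Zp^n$. Thus $o_e \equiv r_e(\vec{x}) \pmod{p^L}$, and $\ell(\vec{x}) \leq c + N p^{-L} \leq c + \opt(\ell)$.
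\end{proof}

The last lemma applies the reduction of \cite{ABSS97} to the group $\Qp/p\Zp$.

\begin{lmm}
\label{label cover}
For every $c > 0$, the unrestricted problem is NP-hard to approximate within $(\log N)^c$.
\end{lmm}

\begin{proof}
A projection game is a bipartite graph with a possibly partial map $\pi_e$, for each edge $e = (u,v)$, from the labels of $u$ to the labels of $v$. By \cite{DS14}, for every $c'$, it is NP-hard to distinguish satisfiable games of size $M$ with at most $M$ labels from those in which at most a proportion $(\log M)^{-c'}$ of the edges can be satisfied.

Let $m$ be the number of edges, and put $g := (\log M)^{c'}/2$. Introduce a variable $z_{w,i}$ for each vertex $w$ and label $i$, and repeat the row $z_{w,i}$ as many times as the degree of $w$. Choose $p^j > gm$. For each edge $e = (u,v)$ and each label $k$ of $v$, add the rows
\[
p^{-j} \Bigl( \sum_i z_{v,i} - 1 \Bigr), \qquad p^{-j} \Bigl( \sum_{i \colon \pi_e(i) = k} z_{u,i} - z_{v,k} \Bigr).
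\]
The indicator of a satisfying labelling has cost $2m$.

Conversely, take a solution of cost at most $gm$. The expressions in the parentheses then lie in $p \Zp$. Put $T_w := \{i \mid |z_{w,i}| \geq 1\}$. For each edge $e = (u,v)$, we have $\emptyset \neq T_v \subset \pi_e(T_u)$, and the average of $\# T_u$ over the edges is at most $g$. Choosing labels uniformly from these lists satisfies $e$ with probability at least $1/\# T_u$. By convexity, a proportion at least $g^{-1} > (\log M)^{-c'}$ of the edges can be satisfied. This gives the gap $g/2$. Since $N$ is polynomial in $M$, it suffices to take $c' > c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classification}]
Under (E1), the variables can be optimised separately, and by Lemma \ref{basic} it suffices to try the roots of the patterns. Under (E2), a constant vector has cost $0$. Under (E3), Lemma \ref{basic} gives an optimal solution with values in $\{s,t\}$, and finding one is a minimum cut problem.

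For a non-elementary template, the hardness within $1 + \varepsilon$ follows from Lemmas \ref{constants} and \ref{three points}. The assertion (1) is Lemma \ref{discrete}. The assertion (2) follows from Theorem \ref{approximation} and Lemma \ref{non-discrete}. The assertion (3) follows from Lemmas \ref{complete} and \ref{label cover}.
\end{proof}

None of the templates in Example \ref{examples} is elementary. In particular, the template used by Baker and Mihara has a constant factor approximation for every $p$, but no polynomial time approximation scheme unless $\mathrm{P} = \mathrm{NP}$. Adding the single pattern $x + y$ moves it from the case (1) to the case (2).

\vs
We close with the $p$-adic smooth neural network of \cite{Mih26-2}. For clopen supports $B(j)$ and inputs $\vec{w}_e$, it is the regression with the matrix $A = ([\vec{w}_e \in B(j)])_{e,j}$. We assume that the supports are given as finite unions of balls.

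\begin{crl}
If each input lies in at most two supports, the $p$-adic smooth neural network has a randomised $O(\sqrt{\log N})$-approximation. Under the Unique Games Conjecture, it is NP-hard to approximate within any constant. If inputs may lie in three supports, it is NP-hard to approximate within any power of $\log N$. Both lower bounds hold with outputs in $\{0,1\}$.
\end{crl}

\begin{proof}
The algorithm is that of Theorem \ref{approximation}. Every matrix with entries in $\{0,1\}$ occurs: as in \cite{Mih26-2}, take the inputs $0,\ldots,N-1$ and unions of small balls around them. For the lower bounds, apply Theorem \ref{classification} to $\{x + y, x + y - 1\}$ and to $\{x + y, x + y - 1, x + y + z\}$. To avoid a repeated variable within a row, replace each occurrence of a variable $x$ by a new variable $x'$, and add the rows $x' + x''$ and $x'' + x$ with another new variable $x''$. By the triangle inequality, minimising over the new variables recovers the original cost.
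\end{proof}

\end{document}
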